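\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\marg}{\mathrm{margin}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\ROOT}{\mathrm{ROOT}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}

\title{Collision-Free Multi-Player Bandits:\\ A Short Proof, One Cut at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubeck, Budzinski and Sellke proved that $m$ players who face a stochastic bandit with $K$ arms, and who share randomness but cannot communicate, can achieve regret $O(mK^{11/2}\sqrt{T\log T})$ while avoiding all collisions with high probability. We give a short proof of this theorem with a different strategy. Their strategy keeps the players coordinated through a partition of $[0,1]^K$ with many layers of padding. Ours only asks that each player make at most one decision per epoch and never take it back. It uses a single shared random number, and its regret is $O((mK)^{5/2}\sqrt{T\log T})$.
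\end{abstract}

\section{Introduction}

There are $m$ players, $K\ge m$ arms and $T\ge2$ rounds. The arms have unknown means $\p=(p(1),\dots,p(K))\in[0,1]^K$, and the rewards $Y_t(i)$, for $t\in[T]$ and $i\in[K]$, are independent Bernoulli variables with $\E[Y_t(i)]=p(i)$. In round $t$, player $X\in[m]$ picks an arm $i_t^X$ and sees $Y_t(i_t^X)$ and nothing else. The players settle on a strategy in advance. It may use shared randomness, independent of the rewards, but no messages are exchanged during the game. A \emph{collision} occurs when two players pick the same arm in the same round. With $p^*$ denoting the sum of the $m$ largest means, the regret is
\[
R_T=\sum_{t=1}^T\Big(p^*-\sum_{X=1}^m p(i_t^X)\Big).
\]

\begin{thm}\label{thm:main}
There is a strategy, whose only randomness is one shared uniform variable $U$, such that for every $\p\in[0,1]^K$,
\[
\E[R_T]\le 5000\,(mK)^{5/2}\sqrt{T\log T}.
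\]
Moreover, there is an event of probability at least $1-\frac1T$, determined by the rewards alone, on which no collision occurs for any value of $U$.
\end{thm}

Since $(mK)^{5/2}\le mK^4$, this contains the main result of Bubeck, Budzinski and Sellke \cite[Theorem~1.1]{BBS21}, where the bound is $O(mK^{11/2}\sqrt{T\log T})$. The only outside result in our proof is Hoeffding's inequality.

\paragraph{Related works.}
We refer to \cite{BP24} for a survey of multi-player bandits. Many strategies communicate through deliberate collisions, for instance those of \cite{BP19} and, for adversarial rewards, \cite{Gan26}. Regret $O(\sqrt{T\log T})$ without any collision was first obtained by Bubeck and Budzinski \cite{BB20} for two players and three arms, and then in general in \cite{BBS21}. Liu and Sellke \cite{LS22} generalized the construction of \cite{BBS21} to get gap-dependent bounds. We know of no proof of the general case that avoids this construction.

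Several of our ingredients come from these papers. Placing a decision boundary at random, so that costly hesitation is unlikely, is an idea of \cite{BB20}. From \cite{BBS21} we take the recursive splitting of a set of undecided arms at the scale of its range, the goal of keeping all players within one split of each other, and the rule that a player changes arm only when forced to. Our Lemmas~\ref{lem:cost} and~\ref{lem:color} are versions of their Lemmas~3.1 and~2.4. The splitting also resembles Hoare's selection algorithm \cite{Hoa61}. Accepting and rejecting arms irrevocably in epochs is standard \cite{BWV13,LM18,BP19}, and it is combined with shared randomness in replicable bandit algorithms \cite{EKK23}.

What is new here is the way the players are kept together, Proposition~\ref{prop:track}. With it we no longer need the layered partition of \cite{BBS21} and its stability analysis (their Lemmas~2.2 and~2.3), the bootstrap between exploration and coordination (their Proposition~4.3), or the correction of outdated estimates (their Lemma~4.4).

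\paragraph{Paper organization.}
Section~\ref{sec:plans} defines plans and the operation of cutting a plan. Section~\ref{sec:ideal} studies the plans that one would go through with noiseless estimates of $\p$. Section~\ref{sec:bandit} gives the bandit strategy and proves Theorem~\ref{thm:main}.

\paragraph{High level overview of our strategy.}
Each player holds a \emph{plan}, made of accepted arms, undecided arms and a timetable for the whole team. After each epoch the player compares its estimates of the undecided arms with a random threshold. If all of them are far from the threshold, it \emph{cuts} the undecided set there. Otherwise it waits. A cut is designed so that players who have made it do not collide with players who have yet to make it (Lemma~\ref{lem:color}).

The distance required from the threshold shrinks geometrically. Hence a cut that looks safe to one player in some epoch looks safe to all players in the next. As nobody makes two cuts in one epoch, nobody gets two cuts ahead (Proposition~\ref{prop:track}). The regret of a round is controlled by the range of the undecided means. A cut multiplies this range by at most $2/3$, so one cut per epoch is fast enough, and the chance of having to wait is at most inversely proportional to the range (Lemma~\ref{lem:range}).

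\section{Plans and cuts}\label{sec:plans}

\subsection{A random threshold}

Let $U$ be uniform on $[\frac13,\frac23]$. For a nonempty set $B\subseteq[K]$ and $\x\in[0,1]^K$, put
\begin{align*}
\theta_B(\x)&=(1-U)\min_{i\in B}x(i)+U\max_{i\in B}x(i), &
\range_B(\x)&=\max_{i\in B}x(i)-\min_{i\in B}x(i),\\
H_B(\x)&=\{i\in B: x(i)>\theta_B(\x)\}, &
\marg_B(\x)&=\min_{i\in B}|x(i)-\theta_B(\x)|.
\end{align*}
None of these involves the coordinates of $\x$ outside $B$.

\begin{lem}\label{lem:stable}
If $\|\x-\y\|_\infty\le\varepsilon$, then $|\marg_B(\x)-\marg_B(\y)|\le2\varepsilon$. If in addition $\marg_B(\x)>2\varepsilon$, then $H_B(\x)=H_B(\y)$.
\end{lem}

\begin{proof}
Replacing $\x$ by $\y$ moves the minimum and the maximum, and hence the threshold, by at most $\varepsilon$. So each number $x(i)-\theta_B(\x)$ moves by at most $2\varepsilon$, and it keeps its sign if its absolute value exceeds $2\varepsilon$.
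\end{proof}

\begin{lem}\label{lem:cost}
For fixed $B$, $\x$ and $\delta>0$, we have $\range_B(\x)\cdot\Prob(\marg_B(\x)\le\delta)\le6K\delta$.
\end{lem}

\begin{proof}
We may assume that the range is positive. Then $\theta_B(\x)$ is uniform on an interval of length $\range_B(\x)/3$, and the points within $\delta$ of a coordinate of $\x$ form a set of measure at most $2K\delta$.
\end{proof}

\subsection{Cutting a plan}

A \emph{slot} is a pair $s=(X,i)\in[m]\times[K]$. Every round will be labelled by a slot, and the rounds labelled $(X,i)$ will be used by player $X$ to estimate arm $i$.

\begin{defn}
A \emph{plan} $P=(A,B,f)$ consists of disjoint sets $A,B\subseteq[K]$ with $|A|<m\le|A|+|B|$, and of an injection $f_s:[m]\to[K]$ for each slot $s=(X,i)$, such that
\begin{equation}\label{eq:plan}
A\subseteq f_s([m])\subseteq A\cup B,\qquad\text{and}\qquad f_s(X)=i\ \text{ if } i\in B.
\end{equation}
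The arms of $A$ are \emph{accepted} and those of $B$ are \emph{undecided}. Player $Z$ \emph{follows} $P$ by playing $f_s(Z)$ in the rounds with slot $s$.
\end{defn}

The initial plan $\ROOT$ has $A=\emptyset$, $B=[K]$ and $f_{(X,i)}(Z)\equiv i+Z-X\pmod K$.

Given a plan $P=(A,B,f)$ and a set $H\subseteq B$, we define $\CUT(P,H)=(A',B',f')$ as follows. First let
\[
(A',B')=\begin{cases}(A,\,H)&\text{if }|A|+|H|\ge m,\\ (A\cup H,\,B\setminus H)&\text{otherwise.}\end{cases}
\]
In both cases $|A'|<m\le|A'|+|B'|$. So for each slot $s=(X,i)$ there is a set $G_s$ of size $m$ with
\[
A'\cup(\{i\}\cap B')\subseteq G_s\subseteq A'\cup B',
\]
and we take the lexicographically first one. Every player $Z$ with $f_s(Z)\in G_s$ keeps its arm, that is, $f'_s(Z)=f_s(Z)$. The other players receive the remaining arms of $G_s$ in increasing order. The result is a plan: $f'_s$ is a bijection onto $G_s$, and if $i\in B'\subseteq B$ then $f_s(X)=i\in G_s$, so $f'_s(X)=i$.

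\begin{lem}\label{lem:color}
Suppose that in some round every player follows either $P=(A,B,f)$ or $\CUT(P,H)$. Then there is no collision, and the set $S$ of arms played satisfies $A\subseteq S\subseteq A\cup B$.
\end{lem}

\begin{proof}
Let $s$ be the slot of the round. Players following the same plan do not collide. If $f_s(Z)=f'_s(W)$, then this arm is in $G_s$, so $f'_s(Z)=f_s(Z)=f'_s(W)$ and $Z=W$. Thus there is no collision. Each arm of $A$ equals $f_s(Z)$ for some $Z$ and lies in $G_s$, so $Z$ plays it under either plan. Finally, both plans only use arms of $A\cup B$.
\end{proof}

\section{The noiseless scenario}\label{sec:ideal}

Fix $\p$ and let $\delta_k=(3/4)^k$ for $k\ge0$. We define plans $P_k=(A_k,B_k,f^k)$ by $P_0=\ROOT$ and
\begin{equation}\label{eq:ideal}
P_{k+1}=\begin{cases}\CUT(P_k,H_{B_k}(\p))&\text{if }\marg_{B_k}(\p)>\delta_k,\\ P_k&\text{otherwise.}\end{cases}
\end{equation}
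This sequence is a function of $\p$ and $U$, and it is used only in the analysis. Write $r_k=\range_{B_k}(\p)$.

Rank the arms by decreasing mean, breaking ties by index. In this ranking $H_B(\p)$ is always an initial segment of $B$. By induction, for each $k$ there are integers $0\le a<m\le b\le K$ such that
\begin{equation}\label{eq:interval}
A_k=\{\text{arms of rank }1,\dots,a\},\qquad B_k=\{\text{arms of rank }a+1,\dots,b\}.
\end{equation}

\begin{lem}\label{lem:round}
A round in which every player follows $P_k$ or $P_{k+1}$ has no collision and contributes at most $mr_k$ to the regret.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:color}, the players occupy $m$ distinct arms, namely $A_k$ and $m-|A_k|$ arms of $B_k$. By \eqref{eq:interval}, the top $m$ arms also consist of $A_k$ and $m-|A_k|$ arms of $B_k$. Two means in $B_k$ differ by at most $r_k$.
\end{proof}

\begin{lem}\label{lem:range}
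For all $k\ge0$, we have $\E[r_k]\le72\,mK^2\delta_k$.
\end{lem}

\begin{proof}
By \eqref{eq:interval}, $B_k$ belongs to a family $\mathcal B$ of at most $mK$ sets that does not depend on $U$. If a cut is made in \eqref{eq:ideal}, then the means in $B_{k+1}$ lie on one side of $\theta_{B_k}(\p)$, and $U\in[\frac13,\frac23]$ gives $r_{k+1}\le\frac23r_k$. If not, then $r_{k+1}=\range_{B_k}(\p)$ and $\marg_{B_k}(\p)\le\delta_k$. In both cases,
\begin{equation}\label{eq:recursion}
r_{k+1}\le\frac23r_k+\sum_{B\in\mathcal B}\range_B(\p)\,\mathbf 1\{\marg_B(\p)\le\delta_k\}.
\end{equation}
Lemma~\ref{lem:cost} now yields $\E[r_{k+1}]\le\frac23\E[r_k]+6mK^2\delta_k$. The claim follows by induction, since $r_0\le1$ and $\frac23\cdot72+6=\frac34\cdot72$.
\end{proof}

\section{The bandit scenario}\label{sec:bandit}

We divide time into epochs $k=0,1,2,\dots$, stopping after round $T$. Epoch $k$ runs through the $mK$ slots in a fixed order $n_k$ times, where
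\[
n_k=\big\lceil384\,\delta_k^{-2}\log T\big\rceil .
\]
For a completed epoch $k$, let $q_k^X(i)$ be the average of $Y_t(i)$ over the $n_k$ rounds $t$ of that epoch with slot $(X,i)$, whether or not these rewards were observed. Write $\q_k^X=(q_k^X(i))_{i\in[K]}$.

Player $X$ starts with the plan $P_0^X=\ROOT$. In epoch $k$, holding $P_k^X=(A,B,f)$, it does the following.
\begin{enumerate}
\item Follow $P_k^X$ throughout the epoch.
\item At the end of the epoch, set
\[
P_{k+1}^X=\begin{cases}\CUT(P_k^X,H_B(\q_k^X))&\text{if }\marg_B(\q_k^X)>\frac78\delta_k,\\ P_k^X&\text{otherwise.}\end{cases}
\]
\end{enumerate}
The player has the information needed for the second step. Indeed, this step uses $q_k^X(i)$ only for $i\in B$, and by \eqref{eq:plan} player $X$ has played such an arm $i$ in every round of the epoch with slot $(X,i)$.

For the analysis, consider the event
\[
\Omega=\Big\{\|\q_k^X-\p\|_\infty\le\frac{\delta_k}{16}\ \text{ for every completed epoch $k$ and every }X\in[m]\Big\}.
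\]
The slots are fixed in advance, so $\Omega$ depends neither on $U$ nor on the actions of the players.

\begin{lem}\label{lem:omega}
We have $\Prob(\Omega)\ge1-\frac1T$.
\end{lem}

\begin{proof}
By Hoeffding's inequality \cite{Hoe63}, an average of $n$ independent $[0,1]$-valued variables is more than $\varepsilon$ away from its mean with probability at most $2\exp(-2n\varepsilon^2)$. So each triple $(k,X,i)$ violates $\Omega$ with probability at most $2\exp(-n_k\delta_k^2/128)\le2T^{-3}$. There are at most $T$ triples, as they use disjoint nonempty sets of rounds, and $2T^{-2}\le1/T$.
\end{proof}

The main step is to compare the players with the noiseless sequence \eqref{eq:ideal}.

\begin{prop}\label{prop:track}
On $\Omega$, for every value of $U$, every epoch $k$ and every player $X$, we have $P_k^X\in\{P_k,P_{k+1}\}$.
\end{prop}

\begin{proof}
This holds for $k=0$. Assume it for a completed epoch $k$, and let $B$ be the undecided set of $P_k^X$. Lemma~\ref{lem:stable} with $\varepsilon=\delta_k/16$ gives two facts about the end of that epoch.
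\begin{enumerate}
\item[(a)] If $\marg_B(\p)>\delta_k$, then $X$ cuts.
\item[(b)] If $X$ cuts, then $\marg_B(\p)>\frac34\delta_k=\delta_{k+1}$ and $P_{k+1}^X=\CUT(P_k^X,H_B(\p))$.
\end{enumerate}
Suppose first that $P_k^X=P_{k+1}$. Then $X$ either keeps this plan or cuts, and in the latter case its new plan is $P_{k+2}$ by (b) and \eqref{eq:ideal}. Otherwise $P_k^X=P_k\ne P_{k+1}$, so $\marg_B(\p)>\delta_k$ by \eqref{eq:ideal}. Then $X$ cuts by (a), and its new plan is $P_{k+1}$ by (b). In all cases $P_{k+1}^X\in\{P_{k+1},P_{k+2}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k(t)$ be the epoch containing round $t$. On $\Omega$, Proposition~\ref{prop:track} and Lemma~\ref{lem:round} show that there is no collision, whatever the value of $U$, and that $R_T\le m\sum_{t}r_{k(t)}$. Outside $\Omega$ we have $R_T\le mT$. Hence Lemmas~\ref{lem:range} and~\ref{lem:omega} give
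\[
\E[R_T]\le m+72\,m^2K^2\sum_{t=1}^T\delta_{k(t)}.
\]
As $\log T>\frac12$, we have $n_k\le386\,\delta_k^{-2}\log T$. Summing a geometric series,
\[
t\le mK\sum_{k=0}^{k(t)}n_k\le\frac{386}{1-9/16}\cdot\frac{mK\log T}{\delta_{k(t)}^2}\le\frac{900\,mK\log T}{\delta_{k(t)}^2}.
\]
Thus $\delta_{k(t)}\le30\sqrt{mK\log(T)/t}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we conclude that
\[
\E[R_T]\le m+4320\,(mK)^{5/2}\sqrt{T\log T}\le5000\,(mK)^{5/2}\sqrt{T\log T}.\qedhere
\]
\end{proof}

\begin{rem}
More shared randomness gives a better bound. Take independent copies $U_0,U_1,\dots$ of $U$, and use $U_j$ for the threshold of a plan that has been cut $j$ times. Only Lemma~\ref{lem:range} is affected. Let $Q_j$ be the plan obtained from $\ROOT$ by $j$ successive cuts along $H_B(\p)$, ignoring margins. Every cut in \eqref{eq:ideal} removes an arm from the undecided set, so for $k\le k(T)$ the plan $P_k$ is one of $Q_0,\dots,Q_{D-1}$, where $D=\min(K,k(T)+1)$. The sum in \eqref{eq:recursion} can therefore be taken over these $D$ plans. Lemma~\ref{lem:cost} applies to the $j$-th term conditionally on $Q_j$, which is independent of $U_j$, and we get $\E[r_k]\le72DK\delta_k$. As $k(T)=O(\log T)$, the regret becomes $O\big((mK)^{3/2}\min(K,\log T)\sqrt{T\log T}\big)$.
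\end{rem}

\end{document}
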